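# SHORTEST PATHS WITH RESOURCE CONSTRAINTS WITHOUT EXTENDING EVERY LABEL ALONG EVERY ARC

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For a fixed number $L$ of resources, dynamic programming solves the shortest path problem with resource constraints in time $O(nV)$, where $n$ counts the nodes and $V$ the states. Label setting replaces $V$, up to logarithmic factors, by the number $K$ of efficient labels. For integer data, we give an exact randomized algorithm which lowers the factor $n$ to $n^{1-\delta}$. Its expected time is $\tilde O(n^{1-\delta}K)$ for one resource and no negative cycle, and for two resources in an acyclic network. It is $\tilde O(n^{1-\delta}V)$ for any fixed $L$ and no negative cycle. The last bound also allows negative cycles if every arc consumes some resource and every node has two windows of width at least $n^\gamma$. In each case $K$ or $V$ must lie between $n^{1+\gamma}$ and $n^{1/\gamma}$ for a fixed $\gamma>0$, and $\delta>0$ depends on $L$ and $\gamma$. The gain concerns dense networks.

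## RÉSUMÉ

Pour des données entières, un algorithme probabiliste exact calcule les $K$ étiquettes efficaces en temps moyen $\tilde O(n^{1-\delta}K)$, avec une ressource et sans circuit négatif, ou avec deux ressources et sans circuit. Pour un nombre fixé de ressources et sans circuit négatif, le temps est $\tilde O(n^{1-\delta}V)$, où $V$ est le nombre d'états. On suppose $K$, ou $V$, compris entre $n^{1+\gamma}$ et $n^{1/\gamma}$.

---

Labelling algorithms for routing and scheduling spend most of their time combining a label with an arc, and most of these combinations are dominated. This paper shows how to avoid examining them one by one. It strengthens the bucket theorem of Desrochers [DESR 86] and the running time derived from it.

## 1. THE PROBLEM

Let $G=(N,A)$ be a network with $n$ nodes, a source $p$, and no loops or parallel arcs. Arc $(i,j)$ has an integer cost $c_{ij}$ and a consumption $d_{ij}\in\mathbb Z_{\ge0}^L$. We write $w_{ij}=(d_{ij},c_{ij})$. Node $j$ has a window $\Omega_j=\{t\in\mathbb Z^L: a_j\le t\le b_j\}$ with $a_j\ge0$. All data have absolute value at most $W$. Vectors are compared coordinatewise unless the order is called lexicographic.

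A *state* is a pair $(j,t)$ with $t\in\Omega_j$, and $V$ is the number of states. The trivial walk at $p$ has the *label* $(a_p,0)$. Resources may be wasted, so the extension of a label $(t,c)$ along $(i,j)$ is

$$(\max(a_j,\,t+d_{ij}),\ c+c_{ij}).$$

The extension is feasible if its resource vector is at most $b_j$. The *efficient* labels of $j$ are the minimal labels of feasible walks from $p$ to $j$. Their total number $K$ is at most $V$ and may be far smaller.

We compute all efficient labels, with predecessor pointers. If no cycle has negative cost, deleting cycles never worsens a label, so this solves the problem for elementary paths. Otherwise we optimize over walks, as the dynamic program of [DESR 86] does.

Fix $L$ and $\gamma\in(0,1)$. The notation $\tilde O$ hides a factor $(\log nW)^{O(1)}$, with constants depending only on $L$ and $\gamma$. We may assume that $n$ is large. Let $\Gamma$ be a number with

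$$n^{1+\gamma}\le\Gamma\le n^{1/\gamma}.\tag{1}$$

Our main result, Theorem 3, is an expected running time of $\tilde O(n^{1-\delta}\Gamma)$, for a constant $\delta>0$, in each of the following cases.

| Case | Resources | Network | Size |
|---|---|---|---|
| A | $L=1$ | no negative cycle | $K\le\Gamma$ |
| B | $L=2$ | acyclic | $K\le\Gamma$ |
| C | any $L$ | no negative cycle | $V\le\Gamma$ |
| D | $L\ge2$ | any costs; every $d_{ij}\ne0$; at each node, two resources can each take at least $n^\gamma$ values | $V\le\Gamma$ |

In cases A and B, the widths of the windows enter only through logarithms. Case A includes the one-to-all bicriterion shortest path problem with nonnegative integer weights.

## 2. LITERATURE REVIEW

### Reaching

The classical method extends each label along each outgoing arc [JOKS 66, HANS 80, MART 84, DESR 88, MARI 21]. With range trees for the dominance tests, it takes time $\tilde O(n^2+nK)$. We know of no published worst-case bound that improves the term $nK$ by a power of $n$.

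Kociumaka and Polak [KOCI 23] showed that such an improvement, even for unit consumptions, would refute the hypothesis that all-pairs shortest paths need essentially cubic time.

### Pulling

Desrochers [DESR 86] computes the labels of a node by consulting all its predecessors, in total time $O(nVL)$. His Theorem 1 guarantees progress within a bucket whose width is the lexicographically least incoming arc. The number of these buckets can grow with the windows. Sanders and Mandow [SAND 13] group the labels of a multicriteria search into at most $n$ rounds.

We improve both parts of pulling. Theorem 1 makes one pull cost polynomially less than $n$. Theorem 2 reduces the number of buckets to an arbitrarily small power of $n$, times logarithms. Its rule, which either lists a few unreached successors or certifies progress, adapts an idea from parallel shortest paths with one criterion [SPEN 97, KARC 25].

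### Algebraic methods

Alman and Vassilevska Williams [ALMA 26] recently refuted the hypothesis mentioned above, and we use their data structure for thin matrix products. The closest subsequent works known to us treat sums of sparse convolutions [HAMM 26], and relaxations batched over several sources for one criterion [MMDS 26].

Section 3 also borrows three older ideas: splitting a Fourier matrix into a low-rank part and a sparse part [ALMA 17, DVIR 19], trimming Yates's algorithm [BJOR 10], and replacing an inequality by equalities between binary prefixes [VASS 09].

## 3. THE PRINCIPLES OF SUBLINEAR PULLING

**Definition 1.** Given a set $X_i$ of labels at each node $i$, a *pull* at $(j,t)$ returns

$$G_j(t)=\min\{c+c_{ij}:\ (i,j)\in A,\ (t',c)\in X_i,\ t'+d_{ij}\le t\},$$

and, if this is finite, an arc and a label attaining it.

**Lemma 1** ([ALMA 26], Theorem 3). For each $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If $D\le H^{1/10}$, an $H\times D$ matrix and a $D\times H$ matrix with integer entries of absolute value $H^{O(1)}$ can be preprocessed deterministically in time $O(H^2/D^{\varepsilon'})$. Any entry of their product can then be computed in time $O(D^\varepsilon)$.

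**Lemma 2.** Let $\pi_1,\dots,\pi_R$ be primes bounded by a constant $P$, with $R=O(\log n)$. Let $\zeta_k$ be a primitive $\pi_k$-th root of unity in a prime field of size $n^{O(1)}$. Put $Y=\prod_k\{0,\dots,\pi_k-1\}$ and, for $\eta>0$, put $\Lambda=\binom{R+\lfloor\eta\rfloor}{R}$. A vector $e$ indexed by $Y$ with at most $E$ nonzero entries can be preprocessed in time

$$\tilde O\big(1+E\Lambda+|Y|\exp(-2\eta^2/(RP^2))\big).$$

For any $y\in Y$, the sum $\sum_f e(f)\prod_k\zeta_k^{f_ky_k}$ can then be computed in time $\tilde O(\Lambda)$.

**Proof.** Let $|y|$ be the sum of the coordinates of $y$, and let $\bar y$ be its mean over $Y$. Call $y$ *low* if $|y|\le\bar y-\eta$. The low points are closed downwards. By Hoeffding's inequality there are at most $|Y|\exp(-2\eta^2/(RP^2))$ of them. If $|y|\le\bar y$, at most $\Lambda$ points below $y$ are not low.

Suppose first that the query and all points in the support of $e$ have coordinate sum at most $\bar y$. The leading minors of $(\zeta_k^{yf})_{y,f}$ are nonzero Vandermonde determinants. This matrix therefore factors as $\mathbf L_k\mathbf U_k$, with $\mathbf L_k$ lower and $\mathbf U_k$ upper triangular.

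Apply the $\mathbf U_k$ to $e$, one coordinate at a time. Every intermediate vector is supported on points below the support of $e$, hence on the low points and at most $E\Lambda$ others. Call the result $z_0$, and define $z_k$ by applying $\mathbf L_k$ to coordinate $k$ of $z_{k-1}$. The value $z_k(y)$ depends on at most $P$ values $z_{k-1}(y')$, all with $y'\le y$. We can therefore tabulate all the $z_k$ on the low points. To obtain $z_R(y)$, run the same recurrence on the at most $\Lambda$ remaining points below $y$.

In general, split $e$ according to whether $|f|\le\bar y$. For the second part, reverse the column order of every matrix, which replaces $|f|$ by $2\bar y-|f|$. For queries with $|y|>\bar y$, reverse the row order. The leading minors remain nonzero multiples of Vandermonde determinants, so four copies of the structure suffice. Q.E.D.

**Lemma 3.** For each $\kappa\ge1$ there are an integer $M\ge2$ and constants $0<2\beta\le\alpha\le1/(20\kappa)$ with the following property. Let $u=M^r$ satisfy $n^{1/\kappa}\le u\le n^\kappa$, and let $s=\lceil u^\alpha\rceil$. We are given tables $x_1,\dots,x_s:[0,2u)\to\{0,1\}$. For each $j\in N$ we are also given a set $I_j\subseteq\{1,\dots,s\}$ and integer shifts $v_{ij}\in[0,u)$, $i\in I_j$. After deterministic preprocessing in time $\tilde O(nu^{1-\beta})$, any sum

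$$\sum_{i\in I_j}x_i(t+v_{ij}),\qquad j\in N,\quad 0\le t<u,\tag{2}$$

can be computed in time $\tilde O(\sqrt s)$.

**Proof.** Put $\theta=1/(20\kappa)$, and let $P$ be a large constant. Let $k$ be the number of primes in $(P/2,P]$ and $m$ their product. Set

$$m_0=\lceil m/P^{16}\rceil,\qquad M=m-m_0,\qquad U=m^r,\qquad \alpha=1/(P^5\ln M).$$

Thus $s=\lceil\exp(r/P^5)\rceil$. We have $m\ge(P/2)^k$, and $k\to\infty$ with $P$. For $P$ large enough, it follows that $\alpha\le\theta$ and

$$U\le u\exp(4r/P^{16})\le u^{1+\theta},\qquad s\,P^{16r}8^{kr}\le u^\theta.\tag{3}$$

*Removing the carries.* Write each base-$M$ digit of a shift $v$ as $m_0\tau_a+\rho_a$, with $0\le\rho_a<m_0$. There are at most $P^{16r}$ possible vectors $\tau$. Extend $x_i$ by zero, and for $y\in\{0,\dots,m-1\}^r$ put

$$x_{i,\tau}(y)=x_i\Big(\sum_{a=0}^{r-1}(y_a+m_0\tau_a)M^a\Big).$$

Identify $t$ with its vector of digits. Then $x_i(t+v)=x_{i,\tau}(t+\rho)$. Since $t_a+\rho_a<m$, the last addition may be performed in $\mathbb Z_m^r=\prod_\pi\mathbb Z_\pi^r$, where $\pi$ runs over our $k$ primes.

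Work in a prime field whose order is congruent to $1$ modulo $m$, exceeds $s$ and $2r$, and is $O(s)$. Such a field exists because $m$ is constant. The sum (2) is determined by its value in this field. Use Yates's algorithm to expand

$$x_{i,\tau}=\sum_f\hat x_{i,\tau}(f)\chi_f,\qquad \chi_f(y)=\prod_\pi\zeta_\pi^{\langle f_\pi,y_\pi\rangle},$$

in time $\tilde O(U)$ for each pair $(i,\tau)$.

*Splitting the characters.* Represent the entries of $f_\pi$ by residues symmetric about $0$, and those of $\rho_\pi$ by residues in $[0,\pi)$. Let $Q_\pi$ be the polynomial of degree at most $2r$ which agrees with $z\mapsto\zeta_\pi^z$ on the integers $|z|\le r$. Then

$$\psi_f(\rho):=\prod_\pi Q_\pi(\langle f_\pi,\rho_\pi\rangle)=\sum_g\rho^g\,\phi_g(f).$$

Here $\rho^g$ runs over a fixed set of at most $\binom{3r}{r}^k\le8^{kr}$ monomials in the residues of $\rho$. The multinomial formula gives each $\phi_g(f)$ in time $\tilde O(1)$.

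Call $f$ *bad* for $\rho$ if $|\langle f_\pi,\rho_\pi\rangle|>r$ for some $\pi$. Otherwise $\psi_f(\rho)=\chi_f(\rho)$. For uniform $f$, each inner product is a sum of $r$ independent symmetric terms bounded by $P^2$. By Hoeffding's inequality, at most $2kU\exp(-r/(2P^4))$ frequencies are bad. To list them, scan the at most $P^r\le u^\theta$ values of each $f_\pi$, and complete the bad values in all possible ways.

Let $\tau_{ij},\rho_{ij}$ come from $v_{ij}$. The sum (2) equals

$$\sum_{i\in I_j}\sum_g\rho_{ij}^{\,g}\Big[\sum_f\hat x_{i,\tau_{ij}}(f)\phi_g(f)\chi_f(t)\Big]+\sum_fe_j(f)\chi_f(t),\tag{4}$$

where

$$e_j(f)=\sum_{i\in I_j}\hat x_{i,\tau_{ij}}(f)\big(\chi_f(\rho_{ij})-\psi_f(\rho_{ij})\big).$$

*The first term.* This is entry $(j,t)$ of a matrix product whose inner index is $(i,\tau,g)$. By (3), we may pad the inner dimension to $D=\lceil u^\theta\rceil$. The two factors are built in time $\tilde O(nD+DU)=\tilde O(nu^{1-\theta})$.

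Lift their entries to integers. With $H=\min(n,u)\ge u^{20\theta}$, cut the product into $O(nu/H^2)$ blocks of size $H\times H$. Apply Lemma 1 with $\varepsilon=\alpha/(2\theta)$. Preprocessing takes time $O(nu^{1-\theta\varepsilon'})$, and a query takes time $O(\sqrt s)$.

*The second term.* The vector $e_j$ is a sum of at most $E=2ksU\exp(-r/(2P^4))$ nonzero contributions, which we list. Apply Lemma 2 with $R=kr\le Pr$ and $\eta=r/P^6$. For large $P$,

$$\Lambda\le(6P^7)^{\eta}\le\exp(r/(2P^5))\le\sqrt s.$$

Both $E\Lambda$ and $U\exp(-2\eta^2/(RP^2))$ are $O(U\exp(-2r/P^{15}))$. By (3), this is $O(u\exp(-r/P^{15}))$ for each $j$.

It remains to take $\beta=\min\{\theta\varepsilon',\ \alpha/2,\ 1/(P^{15}\ln M)\}$. Q.E.D.

**Theorem 1.** There is a constant $\delta_0\in(0,\gamma]$ with the following property. Suppose that the sets $X_i$ hold at most $\Gamma$ labels of $O(\log nW)$ bits, where $\Gamma$ satisfies (1). After preprocessing in expected time $\tilde O(n^{1-\delta_0}\Gamma)$, each pull is answered exactly in expected time $\tilde O(n^{1-\delta_0})$. A pull may be chosen using the values returned by earlier pulls.

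**Proof.** By binary search on the cost, it suffices to find, given $j$ and $z$, an arc $(i,j)$ and a label $x\in X_i$ with $x+w_{ij}\le z$, or to report that there is none. After a translation, all coordinates are nonnegative.

For scalars $x,w,z$, put $\varphi_l=\lfloor z/2^l\rfloor-\lfloor x/2^l\rfloor-\lfloor w/2^l\rfloor$. Then

$$2\varphi_{l+1}-2\le\varphi_l\le2\varphi_{l+1}+1,$$

and $\varphi_l=0$ for large $l$. Hence $x+w\le z$ if and only if $\varphi_0\in\{0,1\}$ or some $\varphi_l\in\{2,3\}$. Try all $\tilde O(1)$ choices of a level and a value in each coordinate, and pack vectors into integers using a large base. We are left with $\tilde O(1)$ problems of the following form: the $X_i$ are sets of integers, and we seek an arc $(i,j)$ with $z-w_{ij}\in X_i$.

Cut the sets into at most $2n$ pieces of size at most $g=\lceil\Gamma/n\rceil$. Take $\kappa=3/\gamma$ in Lemma 3, and let $u$ be the least power of $M$ with $u^{1-\alpha-\beta/2}\ge g$. Then $g\le u\le Mg^2$, so the lemma applies, and $u=\Theta(sgu^{\beta/2})$.

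Choose a random prime in $(u/2,u]$ and arrange the pieces in groups of $s$. Apply Lemma 3 to each group. The table of a piece marks the integers congruent to one of its elements modulo the prime. Its shift for node $j$ is the residue of $-w_{ij}$, when that arc exists. The total time is

$$\tilde O\big((n/s)\,nu^{1-\beta}\big)=\tilde O(n\Gamma u^{-\beta/2}).$$

For a query, evaluate (2) at the residue of $z$ in each group in turn. When the sum is nonzero, check the group directly by $s$ binary searches. Stop at the first true solution.

A group with a solution always gives a nonzero sum. A group without one does so with probability $\tilde O(sg/u)=\tilde O(u^{-\beta/2})$, since each of the at most $sg$ nonzero differences has $\tilde O(1)$ prime factors. The values returned are exact, so later queries are independent of the prime. The expected query time is

$$\tilde O(n/\sqrt s+nu^{-\beta/2}+s).$$

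Since $u\ge n^\gamma$ and $s=O(n^{1/20})$, we may take $\delta_0=\gamma\beta/2$. Q.E.D.

## 4. ORDER OF TREATMENT OF THE LABELS

The structure of Theorem 1 is static, and we can rebuild it only a few times. We therefore need large buckets.

Sections 4 to 6 concern cases A and C. Since there is no negative cycle, node potentials making all costs nonnegative can be found in expected time $\tilde O(n^2)$ [BERN 22]. They shift all the costs at a given node by the same amount, so efficiency is preserved. We use these reduced costs and replace $W$ by $2nW$. An extension is now at least the label it extends. Fix integers $1\le\nu\le\mu\le n$.

**Definition 2.** For each resource $\ell$, sort the $2n$ numbers $a_j^\ell$ and $b_j^\ell+1$, and cut $[0,W]$ just before every $\mu$-th one. A *cell* is a product of the resulting intervals.

A node is *interior* to a cell $Z$ if $Z\subseteq\Omega_j$. It is a *boundary* node if its window meets $Z$ without containing it. A cell with at most $\mu$ interior nodes is *thin*, and these nodes are then reclassified as boundary nodes. Other cells are *thick*.

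There are $O((n/\mu)^L)$ cells. A window that meets a cell without containing it has one of its listed numbers strictly inside one of the cell's intervals. Each cell therefore has at most $(L+1)\mu$ boundary nodes. A thick cell has at most $V/\mu$ points.

A label *lies in* $Z$ if its resource vector does. We treat the cells in lexicographic order. Any label below a label of $Z$ thus lies in $Z$ or in an earlier cell.

**Definition 3.** The *class* $\Delta$ of an arc is obtained by rounding each positive coordinate of $w_{ij}$ down to a power of two. There are $\xi=\tilde O(1)$ classes.

For a label $y$, define $y^\Delta$ as follows. Where $\Delta^\ell>0$, move $y^\ell$ to the least multiple of $\Delta^\ell$ strictly above it. Leave the other coordinates unchanged.

An arc of class $\Delta$ satisfies

$$y\le y^\Delta\le y+w_{ij}\le y+2\Delta.\tag{5}$$

Moreover,

$$y_1^\Delta\le y_2,\quad y_2^\Delta\le y_3,\quad y_3^\Delta\le y_4\quad\Longrightarrow\quad y_1+2\Delta\le y_4.\tag{6}$$

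### The concept of an adaptive bucket

Labels are made *permanent* at their nodes, beginning with $(a_p,0)$ at $p$. Let $F_j(t)$ be the least cost of a permanent label at $j$ with resources at most $t$, or $+\infty$ if there is none. For $y=(t,c)$, put

$$N(y)=\{j:F_j(t)\le c\}.$$

Both $F_j$ and $N(y)$ change as the algorithm proceeds.

A *bucket* belongs to a cell $Z$ and has an index $h\ge0$. Labels that were permanent when it opened are *old*, and $G_j$ is computed from the old labels. The bucket maintains two collections.

- The *proposals* are pairs $(j,y)$. Initially they are the pairs $(j,(t,G_j(t)))$ with $t\in Z\cap\Omega_j$ and $G_j(t)$ finite.
- The *barriers* are vectors, and initially there are none. A label is *barred* if it is at least some barrier.

A proposal $(j,y)$ is *active* if $y$ is not barred and $j\notin N(y)$. While there is an active proposal, we perform the following iteration.

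1. Select the lexicographically least label $y=(t,c)$ of an active proposal. Make it permanent at every $j$ for which $(j,y)$ is active.
2. If $Z$ is thick and $|N(y)|\ge(h+2)\mu$, let $c'$ be the $(h+1)\mu$-th smallest of the values $F_j(t)$. Erect the *rank barrier* $(t,c')$, which is at most $y$, and end the iteration.
3. Otherwise, for each node $i$ that has just received $y$, propose its extensions to the boundary nodes. For each class $\Delta$, consider
$$J=\{j\text{ interior}:\ (i,j)\text{ has class }\Delta,\ j\notin N(y)\}.$$
If $|J|\le\nu$, propose the extensions to $J$. If $|J|>\nu$, erect the *class barrier* $y^\Delta$.

Extensions that are infeasible or lie outside $Z$ are ignored. When no active proposal remains, the bucket closes and its barriers are erased.

**Lemma 4.** Suppose that the old labels are efficient and include all efficient labels of earlier cells.

(a) Between iterations, every efficient label in $Z$ that is neither permanent nor barred is at least the label of an active proposal.

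(b) The selected labels are lexicographically nondecreasing, and are efficient at the nodes receiving them. When $y$ is selected, every efficient label $x\le y$ with $x\ne y$, at any node, is permanent.

**Proof.** We use induction on the iterations.

(a) Let $x$ be such a label. Among the nonpermanent efficient labels at most $x$, over all nodes, choose a minimal vector $e$. Among the walks realizing $e$ as a nonpermanent efficient label, choose one with fewest arcs, and let $(i,j)$ be its last arc. Then $e$ lies in $Z$ and is not barred. Efficiency gives $j\notin N(e)$. It suffices to show that $(j,e)$ has been proposed.

Let $e_0$ be an efficient label of $i$ that is at most the label of the walk without its last arc. Then $e_0\le e$. If $e_0\ne e$, it is permanent by minimality. If $e_0=e$, it is permanent by the choice of the walk. Its extension to $j$ is feasible and at most $e$, so it equals $e$.

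If $e_0$ is old, then $(j,e)$ is an initial proposal, again because $e$ is efficient. Otherwise, the iteration that selected $e_0$ erected no barrier below $e$, so it reached step 3. There $j$ was a boundary node or belonged to a set $J$. In the second case $|J|\le\nu$, since otherwise $e$ would be barred by (5). In both cases $(j,e)$ was proposed.

(b) Let $x\le y$ be efficient and nonpermanent when $y$ is selected. It lies in $Z$ and is not barred. By (a), some active proposal has a label $y'\le x\le y$. The choice of $y$ forces $x=y$, which proves the last assertion.

Every proposal $(j,y)$ is at least the label of a feasible walk to $j$, hence at least an efficient label $x$ of $j$. If the proposal is active, $x$ is not permanent, so $x=y$. Finally, new proposals are at least $y$, and inactive proposals stay inactive. Q.E.D.

A thin cell has no barriers, so one bucket completes it. In a thick cell, *phase* $h$ consists of $B=3\xi\lceil n/\nu\rceil+1$ consecutive buckets of index $h$.

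**Theorem 2.** After phase $h$ of a thick cell $Z$, every nonpermanent efficient label $x$ in $Z$ satisfies $|N(x)|\ge(h+1)\mu$. Consequently, phases $0,\dots,\lfloor n/\mu\rfloor$ complete the cell, and the whole problem needs

$$\tilde O\big((n/\mu)^{L+1}\,n/\nu\big)$$

buckets.

**Proof.** Put $x_{B+1}=x$. We construct $x_B\ge x_{B-1}\ge\cdots$, all at most $x$, so that $x_{r+1}$ is nonpermanent when bucket $r$ of the phase closes.

By Lemma 4(a), $x_{r+1}$ is at least a barrier of bucket $r$. If this is a rank barrier, then $|N(x)|\ge(h+1)\mu$ and we are done. Otherwise the barrier is $x_r^{\Delta_r}$, for a label $x_r$ made permanent in bucket $r$ at some node $i_r$. The corresponding set $J_r$ has more than $\nu$ nodes.

Suppose that the second alternative occurs $B$ times. Some class $\Delta$ then occurs more than $3\lceil n/\nu\rceil$ times. Retain its first, fourth, seventh, … occurrences. For retained indices $r<r'$, (6) gives $x_r+2\Delta\le x_{r'}$.

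Write $x_{r'}=(t,c)$ and take $j\in J_r$. The label $x_r$ is old in bucket $r'$, and $x_r+w_{i_rj}\le x_{r'}$ by (5). Since $j$ is interior, $t\in\Omega_j$. Bucket $r'$ therefore contains the proposal $(j,(t,G_j(t)))$, with $G_j(t)\le c$.

This proposal is not barred when $x_{r'}$ is selected. Either $j$ already belongs to $N(x_{r'})$, or the proposal is active, has label $x_{r'}$, and becomes permanent in step 1. In both cases $j\notin J_{r'}$.

The retained sets $J_r$ are thus pairwise disjoint. There are more than $n/\nu$ of them, each with more than $\nu$ nodes, which is impossible. Q.E.D.

## 5. THE ALGORITHM

**Step 1. Initialization.** Compute the potentials and the cells. Make $(a_p,0)$ permanent at $p$.

**Step 2. Choice of a cell.** Take the next cell in lexicographic order and set $h=0$. If no cell remains, stop.

**Step 3. Preparation of a phase.** If the cell is thick, build the tables of Lemma 6 below.

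**Step 4. Treatment of the buckets.** Perform the following $B$ times, or once if the cell is thin. Apply Theorem 1 to the permanent labels, open a bucket of index $h$, and iterate until it closes.

**Step 5. Change of phase.** If the cell is thick and $h<\lfloor n/\mu\rfloor$, increase $h$ and return to Step 3. Otherwise return to Step 2.

Lemma 4 and Theorem 2 show that exactly the efficient labels become permanent. Proposals are kept in a lexicographic priority queue, and inactive ones are discarded on extraction. Dynamic range trees on the barriers and on the labels of each node test activity in time $\tilde O(1)$.

## 6. CHOICE OF THE STATES TO BE EXPLORED

When $L\ge2$, a bucket pulls at every state of its cell, which requires at most $V$ pulls. When $L=1$, we must skip most states.

**Lemma 5.** If $L=1$, a bucket can be executed with $\tilde O(n+nK/\nu)$ pulls.

**Proof.** Call a barrier *minimal* if no different barrier of the bucket is below it. We first count these, identifying equal barriers.

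*Rank barriers.* Consider two consecutive ones, $(t_1,c_1)$ and $(t_2,c_2)$. When the first is erected, fewer than $(h+1)\mu$ nodes satisfy $F_j(t_1)<c_1$. By Lemma 4(b), this set of nodes does not grow during the rest of the bucket.

The label that causes the second barrier is not barred, so its cost is less than $c_1$. At that moment, at least $(h+2)\mu$ nodes satisfy $F_j(t_2)<c_1$. More than $\mu$ efficient labels therefore have their resource in $(t_1,t_2]$. Hence there are at most $1+K/\mu$ rank barriers.

*Class barriers.* Let $y_1^\Delta,\dots,y_m^\Delta$ be the minimal barriers of class $\Delta$, ordered by increasing resource and hence by decreasing cost. Write $y_k=(t_k,c_k)$, and let $J_k$ be the associated set. By the definition of $y^\Delta$,

$$t_k+2\Delta^1<t_{k'}\quad\text{and}\quad c_{k'}+2\Delta^2<c_k\qquad\text{whenever }k'\ge k+3.\tag{7}$$

Take $k\le m-3$ and $j\in J_k$. By (5) and (7), adding the arc to $y_k$ gives a resource between $t_k$ and $t_{k+3}$, which lies in $Z\subseteq\Omega_j$. So $j$ has an efficient label $e\le y_k+2\Delta$. Charge the pair $(k,j)$ to $e$.

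Suppose that $e$ is charged seven times. Let $k_1,k_2,k_3$ be the first, fourth and seventh indices. Apply (7) to $(k_1,k_2)$ for the resource and to $(k_2,k_3)$ for the cost. It shows that $e$ is strictly below $y_{k_2}$. By Lemma 4(b), $e$ was permanent when $y_{k_2}$ was selected, contradicting $j\in J_{k_2}$. Hence $(m-3)\nu\le6K$.

There are thus $\tilde O(1+K/\nu)$ minimal barriers in all.

*Pulls.* For each node $j$, keep only one initial proposal in the queue, starting at the first point of $Z\cap\Omega_j$. Suppose that its resource is $t$ and that all iterations with resource at most $t$ are over. Let $\theta_j$ be the minimum of $F_j(t)$ and the costs of the barriers with resource at most $t$.

Later initial proposals at $j$ with cost at least $\theta_j$ are inactive. Since $G_j$ is nonincreasing, a binary search finds the first $t'>t$ in $Z\cap\Omega_j$ with $G_j(t')<\theta_j$, if there is one. Insert this proposal.

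Once the iterations with resource at most $t'$ are over, this proposal is inactive too. The next threshold is therefore at most $G_j(t')<\theta_j$. Each finite threshold is the cost of an efficient label of $j$ or of a minimal barrier, because barriers erected later have larger resources. The thresholds decrease strictly, so the total number of binary searches is $\tilde O(n+K+nK/\nu)$. Q.E.D.

## 7. IMPLEMENTATION AND COMPLEXITY

It remains to find the sets $J$ without scanning all the outgoing arcs. Since $K\le V$, case C with $L=1$ is contained in case A. We therefore assume that $K\le\Gamma$, and also that $V\le\Gamma$ if $L\ge2$.

**Lemma 6.** Let $1\le\sigma\le n^\gamma$ be an integer. In a thick cell, steps 2 and 3 of the iterations can be performed in time

- $\tilde O(n^2\Gamma/(\mu\sigma^{1/6}))$ per phase,
- plus $\tilde O(n\Gamma/\mu)$ per bucket,
- plus $\tilde O(n/\sigma+\mu+\nu\sigma)$ per new permanent label.

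**Proof.** At the start of phase $h$, let $S(t)$ be the $h\mu$ nodes with smallest $F_j(t)$, breaking ties by index. We assign to each $t\in Z$ a *reference set* whose symmetric difference with $S(t)$ has at most $2\mu$ elements.

If $L\ge2$, use $S(t)$ itself. If $L=1$, insert the permanent labels in order of increasing resource. Each insertion changes the current set by at most one exchange. Record the set initially and after every $\mu$-th insertion, and assign to $t$ the last set recorded by the time its labels have been inserted. In both cases there are $O(\Gamma/\mu)$ reference sets, computed in time $\tilde O(n\Gamma/\mu)$.

Divide the nodes into groups of $\sigma$. For each class $\Delta$, group, node $i$ and reference set $S$, tabulate the number of interior nodes $j\notin S$ in the group for which $(i,j)$ has class $\Delta$. For one class and one group, this is the product of an $n\times\sigma$ matrix and a $\sigma\times O(\Gamma/\mu)$ matrix. Since $\sigma\le\Gamma/\mu$, Strassen's algorithm [STRA 69] on $\sigma\times\sigma$ blocks gives all the tables in time $\tilde O(n^2\Gamma\mu^{-1}\sigma^{-0.19})$.

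A bucket sweeps $t$ in lexicographic order. Keep the nodes inside and outside the current reference set $S$ in two search trees ordered by the current $F_j(t)$. If $L\ge2$, rebuild the trees at every $t$. If $L=1$, update them for each permanent label passed or created, and rebuild them when $S$ changes. This costs $\tilde O(n\Gamma/\mu)$ per bucket. The trees give $|N(y)|$ and $c'$ in time $\tilde O(1)$, and list $N(y)\mathbin\triangle S$ in time $\tilde O(1)$ per element.

Suppose that $y=(t,c)$ reaches step 3. Theorem 2 shows that $|N(y)|\ge h\mu$ held at the start of the phase; this is trivial when $h=0$. Hence $S(t)\subseteq N(y)$. Since $|N(y)|<(h+2)\mu$, we obtain

$$|N(y)\mathbin\triangle S|\le4\mu.$$

Correct the tabulated counts for these nodes. This gives the size of $J$ within every group, in time $\tilde O(n/\sigma+\mu)$. If $|J|\le\nu$, scan the at most $\nu$ groups with a nonzero count. The extensions to boundary nodes take a further $\tilde O(\mu)$ time. Q.E.D.

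**Theorem 3.** Fix $L$ and $\gamma\in(0,1)$. There is $\delta>0$ such that, for integer data and $n^{1+\gamma}\le\Gamma\le n^{1/\gamma}$, all efficient labels can be computed in expected time

$$\tilde O(n^{1-\delta}\,\Gamma)$$

in each of the cases A, B, C and D of Section 1. The output is always correct, and $\Gamma$ need not be known.

**Proof.** Let $\delta_0$ be the constant of Theorem 1 for $\gamma/2$ in place of $\gamma$. We always apply that theorem with the larger of $n^{1+\gamma/2}$ and the number of labels supplied. Put

$$\delta=\frac{\delta_0}{13L+40},\qquad\lambda=n^\delta,\qquad\mu=\Big\lceil\frac n\lambda\Big\rceil,\qquad\sigma=\lceil\lambda^{6L+18}\rceil,\qquad\nu=\Big\lceil\frac n{\lambda\sigma}\Big\rceil.$$

Then $\sigma\le n^\gamma$ and $\nu\sigma=O(n/\lambda)$.

*Cases A and C.* Use the algorithm of Section 5. Its costs are as follows.

- The potentials cost $\tilde O(n^2)=\tilde O(n\Gamma/\lambda)$.
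- There are $O(\lambda^{L+1})$ phases, each prepared in time $\tilde O(n\Gamma\lambda^{-L-2})$ by Lemma 6.
- Each of the $K$ permanent labels costs $\tilde O(n/\lambda)$, including the proposals it creates.
- By Theorem 2, there are $\tilde O(\lambda^{L+2}\sigma)$ buckets. Each needs one preprocessing, $\tilde O(\lambda\sigma\Gamma)$ pulls by Section 6, and $\tilde O(\lambda\Gamma)$ time for its sweep.

The last item totals

$$\tilde O(\lambda^{L+3}\sigma^2n^{1-\delta_0}\Gamma)=\tilde O(\lambda^{13L+39}n^{1-\delta_0}\Gamma)=\tilde O(n^{1-\delta}\Gamma).$$

The other items obey the same bound.

*Case B.* Cut a topological order into $O(\lambda)$ blocks of at most $\mu$ nodes. Before each block, apply Theorem 1 to the efficient labels of earlier blocks. Predecessors in the current block are consulted directly through range trees. A pull over all predecessors then costs $\tilde O(n^{1-\delta})$.

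For $j\ne p$, the efficient labels are the minimal vectors $(t,G_j(t))$ with $t\in\Omega_j$. Maintain the set $X$ of points of $\Omega_j$ that are not above the resource vector of a label already found. Represent this planar staircase by its maximal points, each with its value of $G_j$.

Choose a maximal point $t$ of least value $c$. Stop if there is none or if $c=\infty$. Since $G_j$ is nonincreasing, $c$ is its minimum on $X$. A binary search in each coordinate gives a minimal $t'\le t$ in $\Omega_j$ with $G_j(t')=c$. The label $(t',c)$ is efficient, and it is at most $(t'',G_j(t''))$ for every $t''\in X$ above $t'$. Remove those points from $X$; this creates at most two new maximal points.

Thus $\tilde O(n+K)$ pulls suffice in all. Together with the $O(\lambda)$ preprocessings, they take time $\tilde O(n^{1-\delta}\Gamma)$.

*Case D.* For each state $(j,t)$, let $f_j(t)$ be the least cost of a feasible walk to $j$ with resources at most $t$. Call $\sum_\ell t^\ell$ the *level* of the state. Since every $d_{ij}\ne0$, the value $f_j(t)$ is obtained by pulling from the finite labels $(t',f_i(t'))$ of lower level. At the source we also allow the value $0$.

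Recurse on the dyadic intervals of levels that contain a state. First treat the lower half. Then pull from its labels at every state of the upper half, keeping the best value found so far. Finally treat the upper half. Every pair of distinct levels is handled once, and the depth is $\tilde O(1)$.

If at most $n^{1-\gamma/2}$ nodes have a state in the interval, consult them directly through range trees. Otherwise use Theorem 1. An interval of this second kind with $V'$ states costs

$$\tilde O\big(n^{1-\delta_0}(V'+n^{1+\gamma/2})\big).$$

By the assumption on the windows, node $j$ has at most $L|\Omega_j|/n^\gamma$ levels. At each depth there are therefore at most $LV/n^{1+\gamma/2}$ intervals of the second kind. The total time is $\tilde O(n^{1-\delta_0}V)$. The efficient labels are read off by comparing each $f_j(t)$ with its at most $L$ lower neighbours.

In all four cases, the label and arc supplied by a pull or an extension give the predecessor pointer. Q.E.D.

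## 8. CONCLUSION

In the four cases of Theorem 3, the product of the number of nodes and the number of labels or states is not a barrier. For one resource, and for two in an acyclic network, a polynomial saving is compatible with a running time governed by the efficient labels alone.

The result is asymptotic. The exponent $\delta$ is very small, and we report no numerical tests. The gain is polynomial when $\log W=n^{o(1)}$ and the network has $n^{2-o(1)}$ arcs; ordinary label setting remains better on sparse networks. Unlike [DESR 86], we require integer costs, and we cover negative cycles only in case D. We have not obtained the bound in terms of $K$ for two resources in a network with cycles, or for three or more resources.
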